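# Sharp error rates for random matrix estimation of the spectrum of trace class data augmentation algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chakraborty and Khare (2019) estimate the spectrum of a data augmentation operator from $m$ iterations of the chain and $N$ auxiliary draws per iteration. They prove consistency under a trace class condition and a variance condition. We determine the accuracy that these conditions guarantee. Over stationary chains with bounded trace, bounded variance constant and spectral gap bounded below, the worst-case error of their estimator has exact order $m^{-1/4}+N^{-1/2}$ in the $\ell_2$ distance between spectra. In every $\ell_p$ distance with $3\le p\le\infty$ it has exact order $m^{-1/3}+N^{-1/2}$. No estimator based on the path and the conditional densities at its $m$ states improves the term $m^{-1/3}$, or improves the term $m^{-1/4}$ by more than a factor $\log m$.

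*MSC:* 60J22, 62C20. *Keywords:* data augmentation, trace class Markov operators, kernel matrices, minimax lower bounds.

## 1 Introduction

Markov chain Monte Carlo approximates integrals with respect to an intractable distribution $\Pi$ by averages along a Markov chain. For a reversible chain, the quality of the approximation is governed by the spectrum of the Markov operator $K$ on $L^2(\Pi)$. The operator of a data augmentation (DA) algorithm is positive, and in many statistical models it is trace class. Its eigenvalues $1=\lambda_0\ge\lambda_1\ge\cdots$ are then summable. They determine the average chi-square distance to stationarity at every time, and they allow competing samplers to be compared.

Koltchinskii and Giné (2000) approximated the spectrum of an integral operator by that of a kernel matrix built from an independent sample. Adamczak and Bednorz (2015) extended this random matrix approximation (RMA) to Markov samples. The kernel of a DA operator is rarely available, so Chakraborty and Khare (2019) replaced each matrix entry by an average over $N$ auxiliary draws. They proved that this Monte Carlo version (MCRMA) is consistent when $K$ is trace class and a variance condition holds. They gave no rate in the chain length $m$. A different method, aimed at $\lambda_1$, is due to Qin, Hobert and Khare (2019).

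Rates for kernel matrices are known under other hypotheses. Bounded positive definite kernels give the rate $m^{-1/2}$, both for independent samples (Rosasco, Belkin and De Vito, 2010) and for geometrically ergodic chains (Adamczak and Bednorz, 2015, Theorem 2.2). Duchemin, De Castro and Lacour (2021) treat bounded indefinite kernels along uniformly ergodic chains. For independent samples, Koltchinskii and Giné (2000), Araya Valdivia (2018) and Stankewitz and Wahl (2026) give finer results under conditions on the eigensystem. Transition kernels are typically unbounded, however, and these results do not say what the variance condition implies.

The objective of this paper is to answer that question. We measure error by the $\ell_p$ distance between ordered spectra and put
$$
\alpha(p)=\min\Big\{\frac12-\frac1{2p},\ \frac13\Big\}.
$$
For stationary chains with fixed bounds on the trace, the variance constant and the spectral gap, we prove the following.

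1. The worst-case error of MCRMA has exact order $m^{-\alpha(p)}+N^{-1/2}$ for $2\le p\le\infty$ (Theorems 3.1 and 3.2).
2. The term $m^{-\alpha(p)}$ is minimax among estimators that see the path and the conditional densities at its states. This holds up to a constant for $p\ge3$, and up to a factor $\log m$ for $p<3$ (Theorem 3.3).
3. There is one fixed chain for which the $\ell_2$ error of RMA almost surely exceeds a multiple of $m^{-1/4}(\log m)^{-2}$ for all large $m$ (Theorem 4.1).

The upper bound starts from the observation that the variance condition controls the diagonal of the kernel of $K^{3/2}$. We then truncate the spectrum at a level that depends on the state, which gives the critical case $p=3$ with no logarithmic loss. The lower bounds hide eigenvalues in rarely visited states. For $p<3$, the minimax bound also uses the comparison of two $\ell$-cycles with one $2\ell$-cycle. We take this idea from Jin, Musco, Sidford and Singh (2023); see also Kong and Valiant (2017) and Li, Liao and Yang (2026).

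Section 2 reviews MCRMA and interprets the variance condition. Section 3 states the rates, Section 4 describes the extremal chains, and Section 5 discusses what remains open. All proofs are in the Appendix.

## 2 The MCRMA method of Chakraborty and Khare (2019)

Let $(X,Z)$ have a joint density on a product $\mathcal X\times\mathcal Z$ of standard Borel spaces. Let the marginal laws be $\Pi,\Pi^*$, with positive densities $\pi,\pi^*$. We write $\Pi g=\int g\,d\Pi$. The DA algorithm draws $Z_j\sim f_{Z|X}(\cdot\mid X_j)$ and then $X_{j+1}\sim f_{X|Z}(\cdot\mid Z_j)$. Unless stated otherwise, $X_0\sim\Pi$. Define
$$
r(x,z)=\frac{f_{X|Z}(x\mid z)}{\pi(x)}=\frac{f_{Z|X}(z\mid x)}{\pi^*(z)},\qquad u_x=r(x,\cdot).
$$
Each $u_x$ is a probability density with respect to $\Pi^*$. We use $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for Hilbert space inner products and norms, and $\|\cdot\|_p$ for Schatten norms.

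Let $R:L^2(\Pi^*)\to L^2(\Pi)$ be given by $(Rf)(x)=\langle u_x,f\rangle$. Then $K=RR^*$. The operator of the latent chain is $Q=R^*R$, which has the same nonzero spectrum. The kernel of $K$ with respect to $\Pi$ is $h(x,y)=\langle u_x,u_y\rangle$, and $\operatorname{tr}K=\int|u_x|^2\,d\Pi(x)$.

For a kernel $c$, let $T_c$ be its integral operator on $L^2(\Pi)$, and let
$$
[c]_m=\frac1m\big(\mathbf 1\{i\ne j\}\,c(X_i,X_j)\big)_{0\le i,j<m}.
$$
The RMA estimate is the spectrum of $H_m=[h]_m$. Its Monte Carlo version is computed as follows.

**Algorithm 2.1 (MCRMA).**

1. Given $X_0,\dots,X_{m-1}$, draw independent variables $Z^{(i)}_l\sim f_{Z|X}(\cdot\mid X_i)$ for $i\le m-2$ and $1\le l\le N$.
2. Form the symmetric matrix $\widehat H^{(N)}_m$ with zero diagonal whose $(i,j)$ entry, for $i<j$, is $(mN)^{-1}\sum_l r(X_j,Z^{(i)}_l)$.
3. Return its eigenvalues.

To compare two spectra, sort the positive entries of each by decreasing size and pad with zeros. Do the same with the negative entries, ordered by absolute value. Let $\delta_p$ be the $\ell_p$ distance between the resulting arrays, and write $\delta_p(A,B)$ for this distance between the spectra of $A$ and $B$. Chakraborty and Khare use $\delta_2$. The distance $\delta_\infty$ is the largest error in any one eigenvalue.

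For a stationary chain, their variance condition says that
$$
V:=\sup_{t\ge1}\mathrm E\,r(X_t,Z^{(0)}_1)^2=\sup_{t\ge1}\iint u_x^2\,(Q^tu_x)\,d\Pi^*\,d\Pi(x) \tag{1}
$$
is finite. The second expression holds because, by reversibility, $Z_1^{(0)}$ has density $Q^tu_x$ given $X_t=x$.

Fix $M\ge2$ and $0<\gamma\le1/2$. Let $\mathcal C(M,\gamma)$ be the class of DA algorithms with
$$
\operatorname{tr}K\le M,\qquad V\le M,\qquad \lambda_1\le1-\gamma .
$$
Every Harris ergodic chain that satisfies the two conditions of Chakraborty and Khare, for some initial law, lies in such a class. Indeed, compactness and ergodicity give $\lambda_1<1$. Also $V<\infty$, because $\Pi g\le\liminf_j\mathrm Eg(X_j)$ for every $g\ge0$.

The usual route to the rate $m^{-1/2}$ needs $h(x,x)$ to be square integrable. The next lemma shows that the variance condition gives this property for $K^{3/2}$ in place of $K$.

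**Lemma 2.1.** *Let $K$ be trace class, and let $w(x)=\langle u_x,Q^{1/2}u_x\rangle$ be the diagonal of the kernel of $K^{3/2}$. Then*
$$
\Pi w^2\le16V\qquad\text{and}\qquad\iint h^3\,d\Pi\,d\Pi\le V .
$$

**Remark 2.1.** For the normal-normal chain with $\lambda_1=1/2$, a Gaussian integral gives $\iint h^3\,d\Pi\,d\Pi=\infty$. That chain therefore fails the variance condition, contrary to a statement in Section 4.1 of Chakraborty and Khare (2019), and our results do not cover it.

## 3 Rates of convergence

Throughout, $C$ denotes a finite constant depending only on $(M,\gamma)$. The symbols $\kappa$ and $m_0$ denote positive absolute constants. Their values may change between occurrences.

### 3.1 The worst-case error of RMA and MCRMA

**Theorem 3.1.** *For every stationary chain in $\mathcal C(M,\gamma)$ and all $m\ge2$, $N\ge1$,*
$$
\begin{aligned}
\mathrm E\,\delta_p(H_m,K)&\le C\,m^{-\alpha(p)}, &&1\le p\le\infty,\\
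\mathrm E\,\delta_p(\widehat H_m^{(N)},K)&\le C\big(m^{-\alpha(p)}+N^{-1/2}\big), &&2\le p\le\infty.
\end{aligned}
$$

**Theorem 3.2.** *For all $m\ge m_0$ and $N\ge1$, with suprema taken over stationary chains in $\mathcal C(M,\gamma)$,*
$$
\begin{aligned}
\sup\mathrm E\,\delta_p(H_m,K)&\ge\kappa\,m^{-\alpha(p)}, &&1\le p\le\infty,\\
\sup\mathrm E\,\delta_p(\widehat H_m^{(N)},K)&\ge\kappa\big(m^{-\alpha(p)}+N^{-1/2}\big), &&2\le p\le\infty.
\end{aligned}
$$

**Remark 3.1.** The smallest order of $N$ that attains the best worst-case rate is $m^{1/2}$ for $\delta_2$ and $m^{2/3}$ for $\delta_\infty$. In their continuous examples, Chakraborty and Khare take $N$ slightly larger than $m$ to ensure almost sure convergence. For the expected $\delta_2$ error, the same worst-case order is reached with a factor $\sqrt m$ fewer density evaluations.

**Remark 3.2.** Bounds in probability survive an absolutely continuous change of measure. The rates of Theorem 3.1 therefore hold in probability whenever $X_0$ has a density, which can be arranged by discarding one iteration.

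They also hold in probability when $\pi$ is known only up to a constant and the estimated eigenvalues are divided by the largest one. Indeed, if the original error $\delta_p$ is at most $1/2$, the error after division is at most $2(1+M)\delta_p$. In particular, the rates apply to the Pólya-Gamma sampler with a proper normal prior, for which both conditions are verified in Chakraborty and Khare (2019, Theorems 4.1 and 4.2).

### 3.2 Lower bounds for other estimators

Call an estimator *path based* if it is a possibly randomized function of

- the path $(X_j,Z_j)_{0\le j<m}$,
- the entire functions $r(X_j,\cdot)$ for $0\le j<m$, and
- the entire normalized densities $\pi$ and $\pi^*$.

Such an estimator can evaluate $h(X_i,X_j)$ exactly, and can draw without limit from each $f_{Z|X}(\cdot\mid X_j)$. Thus RMA is path based, and so is MCRMA for every $N$.

**Theorem 3.3.** *Let $m\ge m_0$ and let $\widehat\lambda$ be a path based estimator of the spectrum.*

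*(i) For some stationary chain in $\mathcal C(2,1/2)$, with probability at least $1/3$,*
$$|\widehat\lambda_2-\lambda_2|\ge\kappa\,m^{-1/3}.$$
*The same bound therefore holds for every $\delta_p$.*

*(ii) For each $1\le p<3$ there is a stationary chain in $\mathcal C(2,1/2)$ such that, with probability at least $1/3$,*
$$\delta_p(\widehat\lambda,K)\ge\kappa\,m^{-\alpha(p)}/\log m .$$

One may instead spend the simulation effort adaptively. Call an algorithm *adaptive with budget $n$* if it makes at most $n$ draws, each from $\Pi$, from $\Pi^*$, or from either conditional law at a previously drawn point of its choice. It may evaluate $\pi$, $\pi^*$ and $r$ at drawn points without charge. Even such algorithms cannot attain the parametric rate uniformly.

**Proposition 3.1.** *For every adaptive algorithm with budget $n\ge1$, there is a chain in $\mathcal C(2,1/2)$ for which $|\widehat\lambda_2-\lambda_2|\ge\kappa\,n^{-2/5}$ with probability at least $1/3$.*

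## 4 Illustrations

This section describes the chains behind the lower bounds. Throughout, $\varepsilon=1/16$.

### 4.1 Eigenvalues carried by rare states

For an integer $d$ with $2\le d\le\sqrt m$, put
$$
q=\varepsilon(dm)^{-1/3},\qquad b=\varepsilon d^{1/3}m^{-2/3}.
$$
Let $\mathcal Z=\{0,1,\dots,d\}$, with $\pi^*(i)=b$ for $i\ge1$ and the remaining mass at $0$. Let $\mathcal X=\{\star\}\cup\mathcal Z$, with $\pi(\star)=1-q$ and $\pi(i)=q\pi^*(i)$.

Let $\sigma$ be a permutation of $\mathcal Z$ that fixes $0$. Given $X=\star$, draw $Z$ from $\pi^*$. Given $X=i$, let $Z$ equal $i$ or $\sigma(i)$, each with probability $1/2$. Neither marginal depends on $\sigma$. Each of the *rare states* $1,\dots,d$ of $\mathcal X$ has mass $\varepsilon^2/m$.

**Lemma 4.1.** *This chain lies in $\mathcal C(2,1/2)$. The spectrum of $Q$ consists of $1$ and, for each cycle of $\sigma$ in $\{1,\dots,d\}$ of length $\ell$, the $\ell$ numbers $q|1+\zeta|^2/4$ with $\zeta^\ell=1$.*

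The rare states thus carry $d$ eigenvalues of size up to $q$, whose $\ell_p$ norm is up to $\varepsilon d^{1/p-1/3}m^{-1/3}$. The worst choice is $d=2$ when $p\ge3$, and $d\approx\sqrt m$ when $p<3$. This explains the change of regime at $p=3$.

### 4.2 A chain with large Monte Carlo error

Put $n=m^2N$ and $s=\varepsilon n^{-1/2}$. Let both marginals be uniform on $\{1,\dots,n\}$, and let
$$r(x,z)=1-s+sn\mathbf 1\{x=z\}.$$

**Lemma 4.2.** *Let $m\ge2$ and $N\ge1$. This chain lies in $\mathcal C(2,1/2)$. With probability at least $\kappa$, the matrix $\widehat H_m^{(N)}$ has an eigenvalue at most $-\varepsilon N^{-1/2}$.*

### 4.3 One chain for all sample sizes

The preceding examples depend on $m$. To remove this dependence, let $\mathcal Z$ consist of a point $0$ and disjoint sets $\mathcal Z_n$ of size $4^n$, for $n\ge1$. With $\varepsilon_n=\varepsilon/n^2$, put
$$\pi^*(z)=q(z)=\varepsilon_n4^{-n},\qquad z\in\mathcal Z_n .$$
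Give $0$ the remaining mass and set $q(0)=0$. Given $Z=z$, let $X=z$ with probability $q(z)$, and let $X=\star$ otherwise.

**Theorem 4.1.** *This chain lies in $\mathcal C(2,1/2)$. Almost surely, for all large $m$ and all $1\le p\le3$,*
$$
\delta_p(H_m,K)\ge\kappa\,m^{-\alpha(p)}(\log m)^{-2}.
$$
*If $2\le p\le3$ and $N\ge m$, the same bound holds for $\widehat H_m^{(N)}$ with probability tending to one.*

## 5 Discussion

The hypotheses of Chakraborty and Khare give a polynomial rate of convergence, but not the rate $m^{-1/2}$ familiar from bounded kernels. The obstruction comes from small eigenvalues attached to states that the path misses. Our lower bounds concern eigenvalues that shrink with $m$. They do not rule out a faster rate for a fixed eigenvalue of a fixed chain.

Two questions remain open. For $p<3$, we have determined the minimax rate of path based estimators only up to a factor $\log m$. For adaptive algorithms, the minimax $\delta_\infty$ error is at least of order $n^{-2/5}$, and we have no matching upper bound.

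# Appendix

Proofs are grouped by the section containing the statement. Three auxiliary inequalities are proved in Appendix D. We use the following published results.

**(F1)** (Markus, 1964.) For compact self-adjoint $A,B$ on one Hilbert space and $1\le p\le\infty$, $\delta_p(A,B)\le\|A-B\|_p$.

**(F2)** (Macaev's theorem on triangular truncation; Gohberg and Krein, 1970.) Let $(E_i)_{i\in\mathbb Z}$ and $(P_j)_{j\in\mathbb Z}$ each be a family of mutually orthogonal projections. Then $\|\sum_{i\le j}E_iAP_j\|_3\le C\|A\|_3$. By reindexing, the same holds for $i<j$, $i\ge j$ and $i>j$.

**(F3)** (Araki, 1990.) For bounded positive $A,B$, $\operatorname{tr}(BAB)^{3/2}\le\operatorname{tr}(B^{3/2}A^{3/2}B^{3/2})$.

**(F4)** (Pisier and Xu, 1997.) For self-adjoint matrix-valued martingale differences $D_i$,
$$\mathrm E\Big\|\sum_i D_i\Big\|_3^3\le C\,\mathrm E\operatorname{tr}\Big(\sum_i D_i^2\Big)^{3/2}.$$

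The constants in (F2) and (F4) are absolute. By finite rank compression, (F4) extends to Hilbert–Schmidt operators.

## A Proofs for Section 2

**Proof of Lemma 2.1.** The pair $(X_0,X_1)$ has density $h$ with respect to $\Pi\otimes\Pi$, and
$$h(X_0,X_1)=\mathrm E\big[r(X_1,Z_1^{(0)})\mid X_0,X_1\big].$$
Jensen's inequality gives $\iint h^3\,d\Pi\,d\Pi=\mathrm Eh(X_0,X_1)^2\le V$.

For the other bound we split by height, as in Marcinkiewicz interpolation. Fix $u=u_x\in L^2(\Pi^*)$ and put $v=\int u^2\,(Qu)\,d\Pi^*$. Let $P_{>t}$ be the spectral projection of $Q$ for $(t,\infty)$. For $a,s>0$, write $u'=u\mathbf 1\{u\le a/s\}$ and $u''=u-u'$. Since $Q$ preserves pointwise order and $0\le u''\le u$,
$$
|P_{>s^2}u|^2\le2|u'|^2+2s^{-2}\langle u'',Qu''\rangle\le2|u'|^2+2s^{-2}\langle u'',Qu\rangle .
$$
Integrate over $s\in(0,\infty)$. By the spectral theorem, the left side gives $w(x)$. By Tonelli's theorem, the right side gives
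$$2a\int u\,d\Pi^*+2v/a=2a+2v/a.$$
Minimizing over $a$ yields $w(x)^2\le16v$. Now integrate over $x$ and use (1) with $t=1$. $\square$

## B Proofs for Section 3

**Proof of Theorem 3.1.** Steps 1–4 show that $\mathrm E\,\delta_3(H_m,K)\le Cm^{-1/3}$. Step 5 deduces the rest.

*Step 1: a truncation that depends on the state.* In this proof, $s$ and $t$ range over $\{4^j:j\in\mathbb Z\}$. Let $P_s$ be the spectral projection of $Q$ for $(s/4,s]$, and let $P_{\le t}=I-P_{>t}$. Put $w_s(x)=\langle P_su_x,Q^{1/2}P_su_x\rangle$. Then $\sum_sw_s=w$ and
$$
\int\langle P_su_x,u_y\rangle^2\,d\Pi(y)=\langle P_su_x,QP_su_x\rangle\le s^{1/2}w_s(x). \tag{A1}
$$

We have $w\ge1$, because $Q1=1$ and $\langle u_x,1\rangle=1$. Let $\tau(x)$ be the smallest $t$ with $mt^{3/2}\ge w(x)$. Then $w\le m\tau^{3/2}\le8w$, so Lemma 2.1 gives
$$
\Pi(\tau^{3/2}w)\le m\,\Pi\tau^3\le C/m. \tag{A2}
$$
Let $E_t$ denote multiplication by $\mathbf 1\{\tau=t\}$ on $L^2(\Pi)$. Define
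$$
\xi_x=P_{>\tau(x)}u_x,\qquad g(x,y)=\langle\xi_x,\xi_y\rangle,\qquad c=h-g,\qquad e(x,y)=\langle P_{\le\tau(x)}u_x,u_y\rangle .
$$
Then
$$
c(x,y)=e(x,y)\mathbf 1\{\tau(x)\ge\tau(y)\}+e(y,x)\mathbf 1\{\tau(x)<\tau(y)\}. \tag{A3}
$$
The spectral theorem also gives
$$
|\xi_x|^2\le\frac{w(x)}{\tau(x)^{1/2}}\le m\tau(x),\qquad
\int e(x,y)^2\,d\Pi(y)\le\tau(x)^{1/2}w(x)\le m\tau(x)^2. \tag{A4}
$$

*Step 2: the remainder.* Let $\rho(x)=\|c(x,\cdot)\|_{L^2(\Pi)}$. We claim that
$$
\|T_c\|_3\le Cm^{-1/3},\qquad\|\rho\|_{L^3}\le Cm^{-1/6},\qquad\|c\|_{L^3}\le C. \tag{A5}
$$

For the first bound, let $K_s=RP_sR^*=K\mathbf 1_{(s/4,s]}(K)$. This operator has kernel $\langle P_su_x,u_y\rangle$ and operator norm at most $s$. By (A1),
$$
\|E_tK_s\|_3^3\le s\|E_tK_s\|_2^2\le s^{3/2}\,\Pi\big(w\mathbf 1\{\tau=t\}\big).
$$
Now $T_e=\sum_{j\ge0}\sum_tE_tK_{4^{-j}t}$. For fixed $j$, the summands have orthogonal ranges, and so do their adjoints. The cubes of their Schatten 3-norms therefore add, and
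$$
\|T_e\|_3\le\sum_{j\ge0}\big(8^{-j}\,\Pi(\tau^{3/2}w)\big)^{1/3}\le Cm^{-1/3}.
$$
By (A3), $T_c=\sum_{t\ge s}E_tT_eE_s+\sum_{t<s}E_tT_e^*E_s$. So (F2) gives the first bound.

For the second bound, put $a_t(x)=\int_{\{\tau(y)=t\}}e(y,x)^2\,d\Pi(y)$. By (A3) and (A4),
$$\rho^2\le m\tau^2+\sum_ta_t.$$
On $\{\tau(y)=t\}$ we have $e(y,x)=\langle P_{\le t}u_x,u_y\rangle$. Extending the integral to all $y$ gives
$$a_t(x)\le\langle P_{\le t}u_x,QP_{\le t}u_x\rangle\le\sum_{s\le t}s^{1/2}w_s(x).$$
Summing a geometric series, and separately using (A4) and (A2), we get
$$
\sum_tt^{-1/2}a_t\le2w,\qquad\Pi\Big(\sum_tt\,a_t\Big)\le m\,\Pi\tau^3\le C/m .
$$
Hölder's inequality now gives
$$
\Big(\sum_ta_t\Big)^{3/2}\le\Big(\sum_tt^{-1/2}a_t\Big)\Big(\sum_tt\,a_t\Big)^{1/2}\le2w\Big(\sum_tt\,a_t\Big)^{1/2}.
$$
By Cauchy–Schwarz and Lemma 2.1, the integral of the right side is at most $Cm^{-1/2}$. Also $\Pi(m\tau^2)^{3/2}\le Cm^{-1/2}$ by (A2). This proves the second bound.

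For the third bound, let $\theta=m\max\{\tau(x),\tau(y)\}$. By (A4), $|c|\le h+\theta$, so $|c|^3\le8h^3+2\theta c^2$. By (A3) and (A4),
$$\iint\theta c^2\,d\Pi\,d\Pi\le2m^2\,\Pi\tau^3\le C.$$
Lemma 2.1 completes the proof of (A5).

Lemma D.3 and (A5) now yield
$$
\mathrm E\|[c]_m\|_3\le Cm^{-1/3}. \tag{A6}
$$

*Step 3: the main part.* As in Adamczak and Bednorz (2015), we pass to a sum of rank one operators. Let $F(x)=m^{-1}\xi_x\otimes\xi_x$. By (A4), $\|F\|_2\le\tau$ and
$$
m\,\Pi(F^2)\preceq\int\tau(x)\,\xi_x\otimes\xi_x\,d\Pi(x)=A^*A,\qquad A=\sum_{t<s}E_t(\tau^{1/2}R)P_s .
$$
Here $\tau$ acts by multiplication. Since $K^{3/2}=RQ^{1/2}R^*$, (F3) gives
$$
\|\tau^{1/2}R\|_3^3=\operatorname{tr}(\tau^{1/2}K\tau^{1/2})^{3/2}\le\|\tau^{3/4}RQ^{1/4}\|_2^2=\Pi(\tau^{3/2}w).
$$
If $\tau$ is unbounded, apply this to $\min\{\tau,n\}$ and let $n\uparrow\infty$. By (F2) and (A2), $\|A\|_3^3\le C/m$. Lemma D.2 then gives
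$$
\mathrm E\Big\|\sum_{i<m}F(X_i)-m\Pi F\Big\|_3^3\le C\big(\|A\|_3^3+m\,\Pi\tau^3\big)\le C/m. \tag{A7}
$$

*Step 4: comparison of spectra.* Let $G=m^{-1}(g(X_i,X_j))_{i,j}$, with the diagonal included, and let $\Delta$ be its diagonal part. Then $H_m=G-\Delta+[c]_m$, and
$$\mathrm E\|\Delta\|_3^3\le m\,\Pi\tau^3\le C/m.$$
For any bounded operator $B$, the operators $BB^*$ and $B^*B$ have the same nonzero spectrum. Hence $G$ and $\sum_iF(X_i)$ have the same nonzero spectrum, and so do $m\Pi F$ and $T_g=K-T_c$. Three applications of (F1) give
$$
\delta_3(H_m,K)\le\|\Delta\|_3+\|[c]_m\|_3+\Big\|\sum_iF(X_i)-m\Pi F\Big\|_3+\|T_c\|_3 .
$$
By (A5)–(A7), the expectation is at most $Cm^{-1/3}$.

*Step 5: other values of $p$, and MCRMA.* For $p\ge3$, use $\delta_p\le\delta_3$.

The matrix $H_m$ is a positive matrix minus its diagonal, and each of these has expected trace $\operatorname{tr}K$. Thus
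$$\mathrm E\,\delta_1(H_m,K)\le\mathrm E\|H_m\|_1+\operatorname{tr}K\le3M.$$
For $1\le p\le3$ we have $\delta_p\le\delta_1^{1-3\alpha(p)}\delta_3^{3\alpha(p)}$. Hölder's inequality gives the first assertion.

Given the chain, each off-diagonal entry of $m\widehat H_m^{(N)}$ is an average of $N$ independent unbiased estimates of the corresponding entry of $mH_m$. As in Chakraborty and Khare (2019), (1) gives
$$
\mathrm E\|\widehat H_m^{(N)}-H_m\|_2^2\le V/N. \tag{A8}
$$
Since $\|\cdot\|_p\le\|\cdot\|_2$ for $p\ge2$, the second assertion follows from (F1). $\square$

**Proof of Theorem 3.2.** All chains used here lie in $\mathcal C(2,1/2)\subseteq\mathcal C(M,\gamma)$. For $p\ge3$, the first assertion follows from Theorem 3.3(i), which is proved below.

For $p<3$, note that $H_m\preceq m^{-1}(h(X_i,X_j))_{i,j}$. The rank of the latter matrix is at most the number of distinct visited states. Consequently,
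$$
\#\{\text{positive eigenvalues of }H_m\}\le\#\{X_0,\dots,X_{m-1}\}. \tag{A9}
$$
Take the chain of Section 4.1 with $d=\lfloor\sqrt m\rfloor$ and $\sigma$ the identity. It has $d+1$ eigenvalues that are at least $q$.

The expected number of visits to rare states is $\varepsilon^2d$. By Markov's inequality, with probability at least $1-4\varepsilon^2$ the right side of (A9) is at most $2+d/4$. On that event, for $d\ge4$, at least $d/2$ of those eigenvalues are compared with zeros. Hence
$$\delta_p(H_m,K)\ge(d/2)^{1/p}q\ge\kappa m^{-\alpha(p)}.$$

Finally, let $p\ge2$ and let $\mathcal R$ be the worst-case expected error of MCRMA. Lemma 4.2 gives $\mathcal R\ge\kappa N^{-1/2}$, since $K$ has no negative eigenvalues. The examples for the first assertion, together with (A8), give $\mathcal R+(2/N)^{1/2}\ge\kappa m^{-\alpha(p)}$. These two bounds imply the second assertion. $\square$

**Proof of Theorem 3.3.** We use Le Cam's two-point argument. Suppose that two laws for the data, possibly mixtures, coincide on an event of probability at least $2/3$. Suppose also that the two corresponding targets are at distance $\eta$. Then, under one of the laws, any estimator errs by at least $\eta/2$ with probability at least $1/3$. If that law is a mixture, the same holds for one of its components.

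For the chains of Section 4.1, a path has probability
$$
\prod_{j=0}^{m-1}\pi(x_j)\pi^*(z_j)r(x_j,z_j)\ \prod_{j=1}^{m-1}r(x_j,z_{j-1}). \tag{A10}
$$
Both (A10) and the revealed functions depend on $\sigma$ only through its values at the rare states among the $x_j$.

(i) Take $d=2$. The identity gives $\lambda_2=q$, and the transposition gives $\lambda_2=0$. With probability at least $1-2\varepsilon^2$, no $X_j$ is rare. On this event the two laws coincide. Since $q=\varepsilon(2m)^{-1/3}$, the claim follows.

(ii) Put $\ell=6\lceil\log m\rceil$, $n=\lfloor\sqrt m/(2\ell)\rfloor$ and $d=2\ell n$. For large $m$, $\sqrt m/2\le d\le\sqrt m$. Label the rare states by
$$(k,t,s)\in\{1,\dots,n\}\times\mathbb Z_\ell\times\mathbb Z_2,$$
and call the states with a common $k$ a *cluster*. For bits $\omega_{kt}$, set
$$
\sigma(k,t,s)=(k,\ t+1,\ s+\omega_{kt}).
$$
Under hypothesis $\theta\in\mathbb Z_2$, choose the bits uniformly subject to $\sum_t\omega_{kt}=\theta$ for every $k$. Each cluster then consists of two $\ell$-cycles if $\theta=0$, and of one $2\ell$-cycle if $\theta=1$.

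*Separation.* In this paragraph $\pi$ denotes the usual number. Put $\mu_j=q\cos^2(\pi j/(2\ell))$, which decreases on $0\le j\le\ell$. By Lemma 4.1, under $\theta=0$ every eigenvalue is $1$ or some $\mu_j$ with $j$ even. This includes $0=\mu_\ell$. Under $\theta=1$, every $\mu_j$ has multiplicity at least $n$.

There are $\ell/6$ odd integers $j$ in $(\ell/3,2\ell/3)$. For each of them $|\mu_j-\mu_{j\pm1}|\ge q/\ell$, because the derivative of $\cos^2$ has modulus at least $\sqrt3/2$ on $[\pi/6,\pi/3]$. The $\delta_p$ distance between the two spectra is therefore at least
$$
(d/12)^{1/p}\,q/\ell\ge\kappa\,m^{-\alpha(p)}/\log m .
$$

*Indistinguishability.* Let $\mathcal A$ be the event that $X_0,\dots,X_{m-1}$ visits each cluster fewer than $\ell$ times. On $\mathcal A$, the data and (A10) involve at most $\ell-1$ bits from each cluster. Any such collection of bits is uniformly distributed under both hypotheses. The two mixture laws therefore coincide on $\mathcal A$.

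It remains to bound $P(\mathcal A^c)$. Fix $\sigma$ and a cluster $U$. Call time $j$ an *entry* if $X_j\in U$ and either $j=0$ or $X_{j-1}\notin U$. The chain can enter $U$ only from $\star$, and from $\star$ the next state has law $\Pi$. So, given the past, an entry has probability at most $\Pi(U)=2\ell\varepsilon^2/m$. The probability of at least $\ell/2$ entries is thus at most
$$
\binom m{\ell/2}\Pi(U)^{\ell/2}\le(4\mathrm e\varepsilon^2)^{\ell/2}\le2^{-\ell}.
$$
Suppose instead that there are at least $\ell$ visits and fewer than $\ell/2$ entries. Then at least $\ell/2$ of the first $\ell$ visits are immediately followed by another visit. Each such continuation has conditional probability $q\le1/16$. This event therefore has probability at most $2^\ell q^{\ell/2}\le2^{-\ell}$.

Hence $P(\mathcal A^c)\le2n2^{-\ell}\le1/3$ for large $m$, and the two-point argument applies. $\square$

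**Proof of Proposition 3.1.** Put $a=\varepsilon^3/n$ and $s=\varepsilon n^{-1/5}$. Let both marginals have masses $(1-2a,a,a)$ on $\{0,1,2\}$. Consider the two partitions $\{\{0\},\{1\},\{2\}\}$ and $\{\{0\},\{1,2\}\}$. For either partition, let $r_0(x,z)=1/\Pi(B)$ if $x$ and $z$ lie in the same cell $B$, and let $r_0(x,z)=0$ otherwise. Set $r=1-s+sr_0$.

The two spectra are $(1,s^2,s^2)$ and $(1,s^2,0)$. Moreover,
$$Q^tu_x=1-s^{2t+1}+s^{2t+1}r_0(x,\cdot).$$
Outside $\{1,2\}^2$ we have $r_0\le2$, and on that set $r_0\le1/a$. Since $a\le s$, (1) gives
$$
V\le(1+s)^3+4(a+s)^2(1+s^3/a)\le(1+\varepsilon)^3+32\varepsilon^2\le2 .
$$
Thus both chains lie in $\mathcal C(2,1/2)$.

They have the same marginals, the same conditional laws at $0$, and the same value $r(0,0)$. With probability at least $1-2an\ge2/3$, all draws equal $0$, and on this event the laws of the data coincide. The two-point argument applies with $\eta=s^2$. $\square$

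## C Proofs for Section 4

**Proof of Lemma 4.1.** Given $Z=z$, the variable $X$ equals $\star$ with probability $1-q$. Otherwise it equals $z$ or $\sigma^{-1}(z)$, with equal probabilities. Thus
$$Q=(1-q)\Pi^*+qW,\qquad Wf=\tfrac14\big(2f+f\circ\sigma+f\circ\sigma^{-1}\big).$$
On functions of mean zero, $Q=qW$. The eigenvalues of $W$ are $1$, from the fixed point $0$, and the numbers $|1+\zeta|^2/4$, from the other cycles. Restricting to mean zero removes one copy of $1$. This gives the stated spectrum.

The parameters satisfy $dq\le\varepsilon$, $db\le\varepsilon$ and $dq^2/b=\varepsilon$. Hence $\lambda_1\le q\le1/2$ and $\operatorname{tr}K\le1+dq\le2$.

Further, $u_\star=1$ and $u_i\le1/\pi^*(i)$. Therefore $|u_i|^2\le1/\pi^*(i)$, and $Q^tu_i\le1+q/\pi^*(i)$ for $t\ge1$. By (1),
$$
V\le1-q+\sum_{i=0}^dq\Big(1+\frac q{\pi^*(i)}\Big)\le1+dq+2q^2+\frac{dq^2}b\le2.\qquad\square
$$

**Proof of Lemma 4.2.** Here $K=Q=(1-s^2)\Pi+s^2I$. So $\lambda_1=s^2$, $\operatorname{tr}K\le1+\varepsilon^2$, and $Q^tu_x\le1+s^3n\le1+\varepsilon^3$ for $t\ge1$. By (1), $V\le(1+\varepsilon^2)(1+\varepsilon^3)\le2$.

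For $i<j$ we have $P(X_i=X_j)\le1/n+s^{2(j-i)}$. The states $X_0,\dots,X_{m-1}$ are therefore distinct with probability at least $1/2-2ms^2\ge1/4$.

Given such a path, the events $Z_l^{(i)}\in\{X_{i+1},\dots,X_{m-1}\}$ are independent. Their probabilities sum to $(1-s)N\binom m2/n\ge1/8$. So at least one of them occurs with probability at least $1-\mathrm e^{-1/8}$.

In that case, some off-diagonal entry of $\widehat H_m^{(N)}$ is at least $sn/(mN)=\varepsilon N^{-1/2}$. The diagonal is zero, so the corresponding $2\times2$ principal submatrix has an eigenvalue at most $-\varepsilon N^{-1/2}$. By interlacing, so does $\widehat H_m^{(N)}$. $\square$

**Proof of Theorem 4.1.** Put $B=1/(1-\varepsilon)$. We have $u_\star=(1-q)/\pi(\star)\le B$. For $z\ne0$ we have $\pi(z)=q(z)^2$ and $u_z=\mathbf 1_{\{z\}}/q(z)$. Therefore
$$
Qf=qf+(1-q)\langle u_\star,f\rangle .
$$
For a probability density $f$ with respect to $\Pi^*$, induction gives $Q^tf\le q^tf+(1-q^t)B$. So $Q^tu_\star\le B$ and $Q^tu_z\le1+B$ for $t\ge1$. Since $\sum_zq(z)=\sum_n\varepsilon_n\le2\varepsilon$,
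$$
V\le B^2+2\varepsilon(1+B)\le2,\qquad\operatorname{tr}K\le B+2\varepsilon\le3/2 .
$$
The trace bound also gives $\lambda_1\le1/2$, so the chain lies in $\mathcal C(2,1/2)$.

The operator $Q$ is multiplication by $q$ plus a positive operator. For every $n$, it therefore has at least $4^n$ eigenvalues that are at least $\varepsilon_n4^{-n}$.

Let $\nu_n$ count the times $j<16^n$ at which $X_j\in\bigcup_{k\ge n}\mathcal Z_k$. Then
$$\mathrm E\nu_n=16^n\sum_{k\ge n}\varepsilon_k^24^{-k}\le2\varepsilon_n^24^n.$$
By Markov's inequality and the Borel–Cantelli lemma, almost surely $\nu_n\le4^n/6$ for all large $n$.

Fewer than $4^n/3$ states of $\mathcal X$ lie outside $\bigcup_{k\ge n}\mathcal Z_k$. So for large $n$ and $16^{n-1}<m\le16^n$, (A9) shows that $H_m$ has at most $4^n/2$ positive eigenvalues. Consequently,
$$
\delta_p(H_m,K)\ge(4^n/2)^{1/p}\varepsilon_n4^{-n}\ge\kappa\,m^{-\alpha(p)}(\log m)^{-2},\qquad1\le p\le3.
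$$
The last assertion follows from (F1) and (A8), because $\alpha(p)<1/2$. $\square$

## D Proofs of the auxiliary inequalities

In this section the chain is stationary and lies in $\mathcal C(M,\gamma)$. On functions with values in a separable Hilbert space, $K^t-\Pi$ has norm at most $(1-\gamma)^t$ in $L^2$, and at most $2$ in $L^1$ and $L^\infty$. Riesz–Thorin interpolation gives
$$
\sum_{t\ge0}\|(K^t-\Pi)F\|_{L^p}\le C\|F\|_{L^p},\qquad p\in\{3/2,\,2,\,3\}. \tag{A11}
$$
The first two lemmas are inequalities of Rosenthal type.

**Lemma D.1.** *(a) Let $Y(x)$ be positive trace class operators with $y=\operatorname{tr}Y\in L^{3/2}(\Pi)$, and let $S=\sum_{i<m}Y(X_i)$. Then*
$$
\mathrm E\operatorname{tr}S^{3/2}\le\operatorname{tr}(m\Pi Y)^{3/2}+Cm\,\Pi y^{3/2}.
$$

*(b) Let $v$ take values in a separable Hilbert space, with $|v|\in L^3(\Pi)$. Define $Af=\langle v(\cdot),f\rangle\in L^2(\Pi)$ and $A_mf=m^{-1/2}(\langle v(X_i),f\rangle)_{i<m}\in\mathbb R^m$. Then*
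$$
\mathrm E\|A_m\|_3^3\le\|A\|_3^3+Cm^{-1/2}\,\Pi|v|^3 .
$$

*Proof.* By reversibility,
$$\mathrm E[S\mid X_i]=m\Pi Y+\Gamma_i(X_i),\qquad\Gamma_i=\sum_{j<m}(K^{|i-j|}-\Pi)Y.$$
Put $g_i=\|\Gamma_i\|_2$. By (A11), $\|g_i\|_{L^{3/2}}\le C\|y\|_{L^{3/2}}$. The square root is operator concave and operator monotone, so
$$
\mathrm E[S^{1/2}\mid X_i]\preceq\big(m\Pi Y+g_i(X_i)I\big)^{1/2}\preceq(m\Pi Y)^{1/2}+g_i(X_i)^{1/2}I .
$$
Since $\operatorname{tr}S^{3/2}=\sum_i\operatorname{tr}(Y(X_i)S^{1/2})$, we obtain
$$\mathrm E\operatorname{tr}S^{3/2}\le\operatorname{tr}(m\Pi Y)^{3/2}+\sum_i\Pi(y\,g_i^{1/2}).$$
Hölder's inequality gives (a). For (b), take $Y=v\otimes v/m$, so that $S=A_m^*A_m$ and $m\Pi Y=A^*A$. $\blacksquare$

**Lemma D.2.** *Let $F(x)$ be self-adjoint operators with $\|F\|_2\in L^3(\Pi)$. Then*
$$
\mathrm E\Big\|\sum_{i<m}F(X_i)-m\Pi F\Big\|_3^3\le C\Big(\operatorname{tr}\big(m\Pi(F^2)\big)^{3/2}+m\,\Pi\|F\|_2^3\Big).
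$$

*Proof.* We use the standard martingale decomposition from the Poisson equation. Let $G=\sum_{t\ge0}(K^t-\Pi)F$, so that $G-KG=F-\Pi F$. Put $D_0=G(X_0)$ and $D_i=G(X_i)-(KG)(X_{i-1})$ for $i\ge1$. These are martingale differences, and
$$
\sum_{i<m}F(X_i)-m\Pi F=\sum_{i<m}D_i-(KG)(X_{m-1}).
$$
With $Y=2G^2+2(KG)^2$, we have $\sum_{i<m}D_i^2\preceq\sum_{i<m}Y(X_i)$.

Apply (A11) with $p=2$ to $x\mapsto F(x)f$, for each vector $f$. This gives $\Pi Y\preceq C\,\Pi(F^2)$. Apply (A11) with $p=3$ to $F$, in the Hilbert–Schmidt norm. This bounds both $\Pi(\operatorname{tr}Y)^{3/2}$ and $\Pi\|KG\|_3^3$ by $C\,\Pi\|F\|_2^3$. The result now follows from (F4) and Lemma D.1(a). $\blacksquare$

**Lemma D.3.** *Let $c\in L^3(\Pi\otimes\Pi)$ be symmetric, and let $\rho(x)=\|c(x,\cdot)\|_{L^2(\Pi)}$. Then*
$$
\mathrm E\|[c]_m\|_3\le C\big(\|T_c\|_3+m^{-1/6}\|\rho\|_{L^3}+m^{-1/3}\|c\|_{L^3}\big).
$$

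*Proof.* We combine decoupling by random subsets with the blocking method of Yu (1994). Let $h_t$ be the kernel of $K^t$, for $t\ge1$. Since $K$ is a contraction on $L^3$, Lemma 2.1 gives $\|h_t\|_{L^3}\le M^{1/3}$. By Hölder's inequality,
$$
\mathrm E\,c(X_i,X_j)^2\le M^{1/3}\|c\|_{L^3}^2,\qquad i\ne j. \tag{A12}
$$
Divide the indices into consecutive blocks of length $L=\lceil m^{1/3}\rceil$, the last possibly shorter.

*Nearby pairs.* At most $3Lm$ pairs of indices lie in equal or adjacent blocks. By (A12), this part of $[c]_m$ has expected Hilbert–Schmidt norm at most
$$C(L/m)^{1/2}\|c\|_{L^3}\le Cm^{-1/3}\|c\|_{L^3}.$$

*Distant pairs.* Take independent fair bits $(\eta_a)_{a\in\mathbb Z}$. Let $\mathcal I$ be the union of the blocks $a$ with $\eta_a=1$. Let $\mathcal J$ be the union of the blocks $a$ with $\eta_{a-1}=\eta_a=\eta_{a+1}=0$. A distant pair lies in $\mathcal I\times\mathcal J$ with probability $1/16$, and a nearby pair never does. The distant part of $[c]_m$ is therefore $16\,\mathrm E_\eta B_\eta$, where $B_\eta$ retains only the entries in $\mathcal I\times\mathcal J$. It suffices to bound $\mathrm E\|B_\eta\|_3$ for fixed $\eta$.

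Let $X'$ be an independent copy of the chain. Put $B'=m^{-1}(c(X_i,X_j'))_{i,j}$, and let $B'_\eta$ retain its entries in $\mathcal I\times\mathcal J$.

List $\mathcal I\cup\mathcal J$ in increasing order, and cut the list whenever it passes from one set to the other. Successive groups are more than $L$ steps apart. Across a gap of $t>L$ steps, the joint law of past and future differs in total variation from the product of its marginals by at most
$$
\tfrac12\|h_t-1\|_{L^2}\le\beta:=\sqrt M(1-\gamma)^L .
$$
So the joint law of the groups is within $m\beta$ of the product of their marginals. This remains true when the groups in $\mathcal J$ are read from $X'$. Hence $B_\eta$ and $B'_\eta$ can be coupled to agree except with probability $2m\beta$. By Cauchy–Schwarz and (A12),
$$
\mathrm E\|B_\eta\|_3\le\mathrm E\|B'\|_3+C(m\beta)^{1/2}\|c\|_{L^3}\le\mathrm E\|B'\|_3+Cm^{-1/3}\|c\|_{L^3}.
$$

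*The decoupled matrix.* Given $X'$, apply Lemma D.1(b) to $v(x)=m^{-1/2}(c(x,X_j'))_j\in\mathbb R^m$. For this choice $A_m=B'$, so
$$
\mathrm E\|B'\|_3^3\le\mathrm E\|A\|_3^3+Cm^{-1/2}\int\mathrm E|v(x)|^3\,d\Pi(x).
$$
Here $A^*f=m^{-1/2}(\langle c(\cdot,X_j'),f\rangle)_j$. Apply Lemma D.1(b) to the chain $X'$, first with the function $y\mapsto c(\cdot,y)$ and then with the scalar function $y\mapsto c(x,y)$. This gives
$$
\mathrm E\|A\|_3^3\le\|T_c\|_3^3+Cm^{-1/2}\,\Pi\rho^3,\qquad
\mathrm E|v(x)|^3\le\rho(x)^3+Cm^{-1/2}\int|c(x,y)|^3\,d\Pi(y).
$$
Therefore
$$\mathrm E\|B'\|_3^3\le\|T_c\|_3^3+Cm^{-1/2}\,\Pi\rho^3+Cm^{-1}\|c\|_{L^3}^3.$$
Taking cube roots and adding the contributions above completes the proof. $\blacksquare$
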